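# Estimation of Error Variance at Linear Sparsity: Consistency and Log-Star Rates for Deterministic Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the error variance in a sparse linear model with a deterministic design, when the sample size $n$, the dimension $p>n$ and the sparsity are proportional. In this regime the coefficients cannot be estimated consistently, and the error bounds for the scaled, natural and natural adaptive lasso do not tend to zero. We show that the variance can still be estimated consistently, uniformly in the coefficients, for every design of bounded norm on which noiseless $\ell_1$ recovery is stable. The relative error is at most $C(\log^*n)^{-c}$, where $\log^*$ is the inverse of the tower function. We also show that a rate of this kind is unavoidable. For incoherent overcomplete designs, including most Gaussian matrices, every estimator has worst-case error at least $(c/\log^*n)^{3\log^*n}$. The minimax error therefore tends to zero, but more slowly than the reciprocal of any iterated logarithm.

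**Keywords:** high-dimensional linear model; variance estimation; deterministic design; deconvolution; minimax lower bound

**MSC:** 62J05; 62J07; 62C20

## 1. Introduction

We observe $y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is a known deterministic matrix, $\beta^*$ has at most $s$ nonzero entries, and $\varepsilon\sim N(0,\sigma^2I_n)$. The parameter of interest is $\sigma^2$.

Wang, Kong and Wang [1] estimate $\sigma^2$ by the optimal value of an adaptive lasso. With SCAD weights, they bound its distance from the oracle $\|\varepsilon\|_2^2/n$ by a quantity of order $s\log(p)/n$, which they assume tends to zero. Under that assumption $\beta^*$ is itself estimated consistently. A basic question remains: for a given design with $p>n$, can $\sigma^2$ be learned when $\beta^*$ cannot?

The question arises when $n$, $p$ and $s$ are proportional, because a constant fraction of the coefficients can then lie at the noise level. We measure its difficulty by
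$$
\mathcal R(X,s)=\inf_{\widehat\sigma^2}\ \sup_{\|\beta^*\|_0\le s,\ \sigma>0}E\min\{1,|\widehat\sigma^2/\sigma^2-1|\},
$$
where randomized estimators are allowed. For a broad class of designs we prove that
$$
\Big(\frac{c}{\log^*n}\Big)^{3\log^*n}\le \mathcal R(X,s)\le\frac{C}{(\log^*n)^{c}}.\tag{1}
$$
So the answer is yes. However, the error decays more slowly than $1/\log\log\cdots\log n$, for any fixed number of logarithms. The following examples put this in context.

**Example 1** (Classical designs). *If $p\le(1-c)n$, least squares residuals give error $O(n^{-1/2})$. If $X=\sqrt nI_n$ and $s/n$ is a small constant, the minimax error is of order $1/\log n$ [2].*

**Example 2** (Gaussian designs). *Let $X$ have independent standard normal entries, with $p/n\to\gamma>1$. If $\beta^*$ is chosen before $X$ and the signal-to-noise ratio is bounded, a moment estimator has error $O_P(n^{-1/2})$ [3]. If the guarantee must hold for all $s$-sparse vectors on the realized matrix, and $s/n$ is a small constant, then (1) holds with probability tending to one.*

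**Example 3** (Tight frames). *Suppose that $XX^T=pI_n$, the columns have norm $\sqrt n$, their pairwise correlations are uniformly $o(p^{-1/3})$, and $p/n\to\gamma>1$. Then the lower bound in (1) holds for $s\asymp n$. One such design is $\sqrt nI_n$ joined with a Hadamard matrix.*

### 1.1. Literature Review

The scaled or square-root lasso [4,5], the natural and organic lasso [6], and the natural adaptive lasso [1] have guarantees for deterministic designs. These do not give uniform consistency when $s\asymp n$. Refitted cross-validation [7] relies on sure screening, which is impossible for coefficients at the noise level.

Consistency in the proportional regime is known when the design is random and independent of $\beta^*$ [3,8–10]. Minimax rates in random design models are studied in [11,12]. Deterministic designs can also be treated if the coefficients are independent and identically distributed [13]. With a deterministic design of rank $n$ and no assumption on $\beta^*$, consistency is impossible [11].

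The closest results concern orthogonal designs. There, Cai and Jin [14] and Comminges, Collier, Ndaoud and Tsybakov [2] estimate the noise level from the empirical characteristic function. This works because most coordinates of $y$ contain no signal, which is false for general designs with $p>n$. To our knowledge, neither consistency nor a lower bound larger than $1/\log n$ was known for the designs covered by (1).

We use several existing ideas. Estimating what a procedure would return with less noise is the principle of simulation-extrapolation [15]. Locating the variance by a jump in model size resembles the minimal penalty method [16]. We also use Gaussian sample cloning [17], the Maurey–Pisier interpolation [18], and the matching of low frequencies in lower bounds [14]. The main new steps are Proposition 1, which removes noise from an iterative algorithm with arbitrary bounded matrices, and Lemma 6, which allows frequency matching to be iterated with an exponential gain in each round.

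### 1.2. Notation and Outline

Let $\exp_h$ be the $h$-fold iterated exponential, and let $\log^*n$ be the least $h$ with $\exp_h(1)\ge n$. Put
$$
A=X/\sqrt n,\qquad b^*=\sqrt n\beta^*,\qquad N=n+p,\qquad |v|_n=\|v\|_2/\sqrt n,
$$
so that $y=Ab^*+\varepsilon$. The operator norm is $\|\cdot\|$ and the Hadamard product is $\circ$. Scalar functions act on vectors coordinatewise. The regularity conditions involve one constant $\Gamma\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Gamma$ and may change between occurrences.

Section 2 defines the estimator, Section 3 states the main results, and Section 4 describes the optimization inside the estimator. Section 5 concludes. The conditions and proofs are in Section 6.

## 2. Deconvolved Lasso Estimator (DLE)

For a trial value $\theta\le\sigma^2$, we can write
$$
y=\mu+\sqrt\theta\,\zeta_1,\qquad \mu=Ab^*+\sqrt{\sigma^2-\theta}\,\zeta_2,\tag{2}
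$$
with independent standard Gaussian vectors $\zeta_1,\zeta_2$. Suppose we could run a lasso with a very small penalty on $\mu$. If $\theta$ is close to $\sigma^2$, the fit has essentially at most $s$ sizeable entries. Otherwise, the coefficients and residuals together have nearly $n$ sizeable entries. We estimate this count from $y$ and find where it drops.

Let $s_1=\lfloor(1-\frac1{2\Gamma})n\rfloor$. For $u\in\mathbb R^N$, put $\operatorname{tail}(u)=\min_{\|v\|_0\le s_1}|u-v|_n$. Let $\mathcal D(y)$ be the least-norm solution of the square-root lasso problem
$$
\min_b\ \{n^{-1}\|b\|_1+2\Gamma|y-Ab|_n\}.
$$
Given an accuracy $\alpha\le1/2$, set $\delta=c_1\sqrt\alpha$, and let $J$ be the least integer with $2^{-J}\le c_2\delta$. The constants $c_1,c_2\in(0,1)$ and $C_1$ are fixed in the proof of Theorem 1.

*Step 1.* Compute $\bar\sigma=\operatorname{tail}(\mathcal D(y),\,y-A\mathcal D(y))$. Divide $y$ by the least power of two exceeding $C_1\bar\sigma$.

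*Step 2.* For each $\theta\in4^{-J-1}\mathbb Z\cap[0,1]$, draw $\zeta\sim N(0,I_n)$ and form $y_\pm=y\pm\sqrt\theta\zeta$. Let $b^0$ be $\mathcal D(y_+)$ rounded to $n^{-1}\mathbb Z^p$. For $x\in\mathbb R^n$, let $b(x)$ be the output of the algorithm in Section 4, started at $b^0$ with response $Ab^0+x$. Define
$$
u(x)=\big(b(x),\,Ab^0+x-Ab(x)\big),\qquad F(x)=\frac1n\sum_{j=1}^N\min\{1,|u_j(x)|/\delta\}.
$$

*Step 3.* Apply the statistic of Lemma 2 to $y_--Ab^0$. This gives an estimate $\widehat F_\theta$ of $F(\mu-Ab^0)$.

*Step 4.* Take the least $\theta$ with $\widehat F_\theta\le1-\frac3{4\Gamma}$, and undo the scaling to obtain $\widehat\sigma^2$. If $\bar\sigma=0$ or there is no such $\theta$, return zero.

**Remark 1.** *The DLE uses $\Gamma$, but not $s$ or any bound on $\beta^*$ or $\sigma$. The rounding in Step 2 leaves countably many possible functions $F$, which settles measurability in Step 3.*

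## 3. Asymptotic Properties

### 3.1. Noise Removal

Let $x\in\mathbb R^N$, and let $Z_0,Z_1,\dots$ be independent $N(0,I_N)$ vectors. *Linear nodes* $w$ and *bounded nodes* $g$ are the finite expressions built recursively by
$$
w=Bx+\sum_iB_iZ_i+\sum_lD_lg_l,\qquad g=\sum_lc_l\circ e^{\mathrm iw_l}.\tag{3}
$$
Here $B,B_i,D_l$ are real $N\times N$ matrices, the $g_l$ are real-valued bounded nodes, the $w_l$ are linear nodes, and $c_l\in\mathbb C^N$. Their *weights* are
$$
\langle w\rangle=\|B\|+\sum_i\|B_i\|+\sum_l\|D_l\|(1+\langle g_l\rangle),\qquad \langle g\rangle=\sum_l\|c_l\|_\infty(1+\langle w_l\rangle).
$$
The weight bounds the Euclidean Lipschitz constant in $(x,Z)$. Also $|g_j|\le\langle g\rangle$ and $\langle g\circ g'\rangle\le\langle g\rangle\langle g'\rangle$.

The *depth* of a node is the largest number of nested exponentials in it. A node has *size* at most $S$ if its depth is at most $S$ and every node occurring in it, itself included, has weight at most $e^S$. A term $D_lg_l$ is *centered* if $Eg_l(x,Z)=0$ for all $x\in\mathbb R^N$. The *rank* of a node is the largest number of uncentered terms in a chain of nested terms.

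For a vector-valued function $f(x,Z)$, write
$$
\|f\|_{L^q}=\sup_{\|x\|_2\le\sqrt N}\Big(\frac1N\sum_jE|f_j(x,Z)|^q\Big)^{1/q}.
$$

**Proposition 1.** *There are absolute integer constants $C,m_0$ with the following property. Let $m\ge m_0$ and $0\le\theta\le m$. Let $f(x)$ be a bounded node that involves no $Z_i$ and has rank at most $d$ and size at most $\log m$. Then some bounded node $g$, not involving $Z_0$ and of size at most $\exp_{C2^d}(m)$, satisfies*
$$
\big\|Eg(x+\sqrt\theta Z_0,Z)-f(x)\big\|_{L^2}\le e^{-m}.
$$

The size bound does not depend on $N$. Gaussian concentration therefore lets us estimate the average coordinate of $f(x)$ from one noisy observation of $x$.

### 3.2. Error Bounds

Conditions 1–3 are stated in Section 6. Condition 1 bounds $p/n$ and $\|A\|$. Condition 2 says that noiseless $\ell_1$ recovery of $\beta^*$ is stable. Condition 3 says that the rows are well conditioned and that each column is a diffuse combination of the columns.

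**Theorem 1.** *Suppose that Conditions 1 and 2 hold and $n\ge n_0(\Gamma)$. For every $\sigma>0$, the DLE with $\alpha=(\log^*n)^{-c}$ satisfies*
$$
P\big\{|\widehat\sigma^2/\sigma^2-1|>C(\log^*n)^{-c}\big\}\le1/n.
$$

This needs no randomness in $X$ or $\beta^*$, and no upper or lower bound on the nonzero coefficients.

**Theorem 2.** *Suppose that Conditions 1 and 3 hold, $s\ge n/\Gamma$ and $n\ge n_0(\Gamma)$. Put $t=(c/\log^*n)^{3\log^*n}$. Every estimator satisfies*
$$
\sup_{\|\beta^*\|_0\le s,\ \|\beta^*\|_2\le1}\ \max_{\sigma^2\in\{1,1+t\}}P\big\{|\widehat\sigma^2/\sigma^2-1|\ge t/4\big\}\ge\frac25.
$$

**Corollary 1.** *For each $\gamma\in(1,\infty)$ there is $\varrho_0>0$ with the following property. Let $X$ have independent $N(0,1)$ entries, with $p/n\to\gamma$ and $s/n\to\varrho\in(0,\varrho_0)$. Then (1) holds with probability tending to one, with constants depending only on $\gamma$ and $\varrho$.*

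## 4. Numerical Optimization

As in [1], we use the proximal gradient algorithm (PGA). We decrease the penalty geometrically, as in homotopy methods [19]. For a response $\mu$ and penalty $\lambda$, one step is
$$
b\ \mapsto\ \operatorname{soft}_{\lambda/\Gamma^2}\big(b+\Gamma^{-2}A^T(\mu-Ab)\big),
$$
where $\operatorname{soft}$ denotes soft thresholding. Put $G=3\Gamma^3$ and $k_0=\lceil2\Gamma^2G^2\rceil$. Starting at $b^0$, we make $k_0$ steps with each of $\lambda=2^{-1},\dots,2^{-J}$ in turn. The total number of steps is $k_0J\le C\log(1/\alpha)$.

**Lemma 1.** *Under Conditions 1 and 2, if $|b^0-b^*|_n\le1$ and $|\mu-Ab^*|_n\le2^{-J}$, then the output $b$ satisfies $|b-b^*|_n\le G2^{-J}$.*

**Lemma 2.** *Assume Condition 1. For every $b^0$ and $\theta\in[0,1]$, there is a randomized statistic $\widehat F$ with the following property. If $|x|_n\le1$ and $\widehat F$ is applied to an $N(x,2\theta I_n)$ observation, then*
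$$
P\Big\{|\widehat F-F(x)|\ge\frac1{8\Gamma}\Big\}\le2e^{-n/\exp_h(1)},\qquad h=\lceil\alpha^{-C}\rceil.
$$

## 5. Conclusions and Discussion

On a deterministic design, the error variance can be estimated consistently without selecting the model or estimating the coefficients consistently. Stable noiseless recovery is enough. Under the conditions of both theorems, the sample size needed for relative accuracy $\alpha$ is a tower of exponentials. Its height lies between $c\log(1/\alpha)/\log\log(1/\alpha)$ and $\alpha^{-C}$. We have not determined the exact height.

The results are asymptotic, and the DLE is not a practical procedure, so we report no simulations. Theorem 2 shows that a usable rate on these designs needs a further assumption, such as a minimum signal strength or independence between $\beta^*$ and $X$. Knowledge of the error law also matters: with unknown sub-Gaussian errors, consistency at linear sparsity already fails for orthogonal designs [2].

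## 6. Regularity Conditions and Proofs

**Condition 1.** *$p\le\Gamma n$ and $\|A\|\le\Gamma$.*

**Condition 2.** *$\|b^*\|_0\le(1-1/\Gamma)n$, and for all $v\in\mathbb R^p$,*
$$
|v|_n\le\Gamma\big\{n^{-1}(\|b^*+v\|_1-\|b^*\|_1)+\Gamma|Av|_n\big\}.
$$

**Condition 3.** *$AA^T\succeq\Gamma^{-2}I_n$, and some $H\in\mathbb R^{p\times p}$ satisfies $AH=A$, $\|H\|\le\Gamma$ and $\max_{i,j}|H_{ij}|\le p^{-1/3}$.*

Condition 2 is unchanged by positive scaling of $b^*$. It follows from restricted isometry at linear sparsity. Indeed, if $A$ has restricted isometry constant $\delta_{2s}\le1/2$, then Theorems 6.13 and 4.25 of [20] give
$$
\|v\|_2\le Cs^{-1/2}(\|b^*+v\|_1-\|b^*\|_1)+C'\|Av\|_2
$$
for all $s$-sparse $b^*$ and all $v$, with absolute constants. For $\varrho n\le s\le n/2$, this implies Condition 2 with $\Gamma$ depending only on $\varrho$.

For Condition 3, let $P$ be the orthogonal projection onto $\ker X$. If $P_{jj}\ge c$ for all $j$ and $\max_{i\ne j}|P_{ij}|=o(p^{-1/3})$, we can take
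$$
H=I-P\operatorname{diag}(P)^{-1}.\tag{4}
$$
This covers Example 3, where $P=I-X^TX/p$.

### 6.1. Proof of Proposition 1

In this subsection all constants are absolute, and $m\ge m_0$ with $m_0$ large.

Let $f$ depend on $x$ and on finitely many variables $Z_I=(Z_i)_{i\in I}$. A node $g$ used to estimate $f$ may involve further variables, which we call *private*. With $Z_0$ a variable not otherwise in use, put
$$
P_\theta g=E[g(x+\sqrt\theta Z_0,Z)\mid Z_I].
$$
Let $\mathsf c_d(f,m)$ be the least integer $S\ge1$ such that, for every $\theta\in[0,m]$, some bounded node $g$ of rank at most $d$ and size at most $S$ satisfies $\|P_\theta g-f\|_{L^m}\le e^{-m}$. This cost is nondecreasing in $m$. It does not depend on the choice of $I$: we can enlarge $I$ by renaming private variables, and shrink it by Jensen's inequality.

We say that $f$ *reduces* to a family $\mathcal F$ at level $m$ if, for every $d$,
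$$
\mathsf c_d(f,m)\le m^C\sup_{f'\in\mathcal F}\mathsf c_d(f',m^C),
$$
where an empty supremum is one. The hypotheses below become weaker as $m$ grows. Hence a bounded number of these reductions can be chained.

**Lemma 3.** *Let $k\le m$. The following reductions hold at level $m$.*

*(a) The conjugate of $f$, its real part, and its conditional expectation given some of the $Z_i$ reduce to $f$. If $\sum_l\|c_l\|_\infty\le e^m$, then $\sum_lc_l\circ f_l$ reduces to $\{f_l\}$.*

*(b) If $\|f_l\|_{L^q}\le m^2\sqrt q$ for all $q\ge2$, then $f_1\circ\cdots\circ f_k$ reduces to $\{f_l\}$.*

*(c) If $f$ is real, has mean zero, and is $m$-Lipschitz in $Z$, then $e^{\mathrm if}$ reduces to $f$.*

*(d) Let the $B_l$ be real matrices with $\|B_l\|\le1$. Let the $f_l$ have coordinates bounded by one and not involve $Z_i$. Then the "word"*
$$
W=B_0\operatorname{diag}(f_1)B_1\cdots\operatorname{diag}(f_k)B_kZ_i
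$$
*reduces to $\{f_l\}$.*

*(e) If $w=\sum_lD_lg_l$ has size at most $\log m$ and every term in this sum is centered, then $w$ reduces to the exponentials $e^{\mathrm iw'}$ occurring in it.*

**Proof.** Part (a) follows from linearity and Jensen's inequality.

(b) Choose $g_l$ with disjoint private variables and $\|P_{k\theta}g_l-f_l\|_{L^{m^4}}\le e^{-m^4}$. Take fresh variables $Z_1',\dots,Z_k'$ with average $\bar Z'$. Put
$$
U_l=\sqrt k(Z_l'-\bar Z'),\qquad \tilde g_l(x,Z)=g_l(x+\sqrt\theta U_l,Z).
$$
This substitution does not increase the rank, and it multiplies weights by at most $3m$. The vectors $Z_0+U_l$ are independent $N(0,kI_N)$. Consequently,
$$
P_\theta(\tilde g_1\circ\cdots\circ\tilde g_k)=P_{k\theta}g_1\circ\cdots\circ P_{k\theta}g_k.\tag{5}
$$
By Hölder's inequality, the error is at most $ke^{-m^4}(m^3+1)^k\le e^{-m}$. A product of $k$ nodes of size at most $S\ge1$ has size at most $kS$.

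(c) Gaussian concentration gives $\|f\|_{L^q}\le2m\sqrt q$. With $K=\lfloor m^4\rfloor$, the Taylor polynomial of degree $K-1$ has $L^m$ error at most $(2m\sqrt{Km})^K/K!\le e^{-2m}$. Apply (a) and (b) at level $m^4$.

(d) The rows of any matrix $M$ satisfy $\sum_j\|M_{j\cdot}\|_2^q\le\operatorname{tr}(MM^*)^{q/2}$ for $q\ge2$. Condition on all variables except $Z_i$, and apply Hölder's inequality for Schatten norms. For arbitrary factors not involving $Z_i$, this gives
$$
\|W\|_{L^q}\le C\sqrt q\prod_l\|f_l\|_{L^{kq}}.\tag{6}
$$
Take $\tilde g_l$ as in (b), not involving $Z_i$, and let $S\ge1$ bound their sizes. Let $\widetilde W$ be the word with factors $\tilde g_l$. As in (5), $P_\theta\widetilde W$ is the word with factors $P_{k\theta}g_l$. Multilinearity and (6) give $\|P_\theta\widetilde W-W\|_{L^m}\le e^{-2m}$.

It remains to replace $\widetilde W$ by a bounded node. Let $\psi_R(u)=R\sin(u/R)$ act separately on real and imaginary parts. Define
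$$
u_k=B_kZ_i,\qquad u_{l-1}=B_{l-1}\big(\tilde g_l\circ\psi_R(u_l)\big).
$$
Each $\tilde g_l\circ\psi_R(u_l)$ is odd in $Z_i$. All the new terms are therefore centered, and $\psi_R(u_0)$ is a bounded node of rank at most $d$.

Each $u_l$ is odd and $e^{kS}$-Lipschitz in $Z_i$, so $\|u_l\|_{L^q}\le C\sqrt q\,e^{kS}$. The same bound holds for $\widetilde W$. Since $|u-\psi_R(u)|\le|u|^2/R$,
$$
\|\psi_R(u_0)-\widetilde W\|_{L^2}\le C(k+1)e^{3kS}/R.
$$
Now use $\|f\|_{L^m}^m\le\|f\|_{L^2}\|f\|_{L^{2m}}^{m-1}$. The choice $R=\exp(m^CS)$ makes the $L^m$ error at most $e^{-2m}$. These truncation estimates hold for every $x\in\mathbb R^N$, so they survive $P_\theta$. Finally, $\psi_R(u_0)$ has size at most $m^CS$.

(e) Let $Z'$ be a fresh copy of the variables $Z$ of $w$, and put $W(x,Z,Z')=\partial_Zw(x,Z)Z'$. By the chain rule, $W$ is a linear combination of words as in (d), with total absolute coefficient at most $\langle w\rangle\le m$. The words have length at most $\log m$. Their factors have the form $c\circ e^{\mathrm iw'}$ with $\|c\|_\infty\le1$. Thus $W$ reduces to the stated family.

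Put $Z^t=Z\sin t+Z'\cos t$ and $\dot Z^t=Z\cos t-Z'\sin t$. Since $w$ has mean zero,
$$
w(x,Z)=E_{Z'}\int_0^{\pi/2}W(x,Z^t,\dot Z^t)\,dt.
$$
Choose $g$ with $\|P_\theta g-W\|_{L^m}\le e^{-2m}$, and let $g_t$ result from substituting $(Z^t,\dot Z^t)$ for $(Z,Z')$. This substitution preserves the Gaussian law. It therefore preserves the error bound and the rank, and it at most doubles weights.

Because $g$ is bounded and Lipschitz, $t\mapsto P_\theta g_t$ is continuous in $L^m$. A sufficiently fine Riemann sum of $\int g_t\,dt$ thus estimates $w$ within $e^{-m}$, once $Z'$ is made private. Its size exceeds that of $g$ by at most $C$, whatever the number of summands. □

The next lemma treats uncentered terms. Their coordinates can be very large, so a Taylor expansion is not available. Instead, we estimate the characteristic function of the estimation error and divide it out.

Let $T_d(m)$ be the supremum of $\mathsf c_d(e^{\mathrm iw},m)$ over all linear nodes of rank at most $d$ and size at most $\log m$.

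**Lemma 4.** *Let $d\ge1$. Suppose that $w=\sum_lD_lg_l$ has size at most $\log m$ and each $g_l$ has rank at most $d-1$. Then*
$$
\mathsf c_d(e^{\mathrm iw},m)\le m_2T_{d-1}(m_2),\qquad m_2=\exp_2\big(m^CT_{d-1}(m^C)\big).
$$

**Proof.** Fix $\theta\le m$ and put $S=m^CT_{d-1}(m^C)\ge m^3$. By Lemma 3(a), there are real bounded nodes $\tilde g_l$, of rank at most $d-1$ and size at most $S$, with $\|P_{2\theta}\tilde g_l-g_l\|_{L^2}\le e^{-m^3}$. Define
$$
\tilde w=\sum_lD_l\tilde g_l,\quad \hat w=\tilde w(x+\sqrt{2\theta}Z_0,Z),\quad \bar w=E[\hat w\mid Z_I],\quad \xi=\hat w-\bar w.
$$
Then $\|\bar w-w\|_{L^2}\le me^{-m^3}$. Also $\xi$ is $V$-Lipschitz in the Gaussian variables, where $V=e^{CS}$. With $\phi_\nu=E[e^{\mathrm i\nu\xi}\mid Z_I]$, we have
$$
P_{2\theta}e^{\mathrm i\nu\tilde w}=e^{\mathrm i\nu\bar w}\circ\phi_\nu.\tag{7}
$$

Let $\hat w'$ be $\hat w$ with the variables outside $I$ replaced by fresh copies. Pairing corresponding terms writes $\hat w-\hat w'$ as a sum of centered terms, so its rank is at most $d-1$. Moreover, $\xi$ is a conditional expectation of this difference. Lemma 3(e), (a) and (c) now show that, for $|\nu|\le2$, $\phi_\nu$ reduces at level $2V$ to exponentials of rank at most $d-1$ and size at most $CS$.

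To avoid zeros of $\phi_\nu$, take $K=\lceil CV^2\rceil$ and $\nu_l=1+l/(KV)$ for $1\le l\le K$. Each coordinate of $\phi_\nu$ equals one at $\nu=0$. By Gaussian concentration, its $K$-th derivative is bounded by $(2V\sqrt K)^K$. Lagrange interpolation at the $\nu_l$, evaluated at zero, thus has error at most $(4V\sqrt K)^K/K!\le1/2$. Its coefficients are at most $(2KV)^K$ in absolute value. Hence, coordinatewise,
$$
e^{-V^3}\le Q:=\frac1K\sum_l|\phi_{\nu_l}|^2\le1.
$$
Put $M=\lceil e^{V^4}\rceil$ and
$$
h_l=K^{-1}\,\overline{\phi_{\nu_l}}\circ\sum_{j=0}^{M-1}(1-Q)^j.
$$
The vectors $\phi_{\nu_l}\circ h_l$ are nonnegative, and their sum $1-(1-Q)^M$ lies in $[1-e^{-V},1]$.

Apply Lemma 3(a) and (b) at level $M$. This gives bounded nodes $\tilde h_l$, of rank at most $d-1$ and size at most $M^CT_{d-1}(M^C)$, with $\|P_{2\theta}\tilde h_l-h_l\|_{L^m}\le e^{-V}$. Choose their private variables disjoint from those of $\tilde w$. With a fresh $Z'$, set
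$$
g=\sum_le^{\mathrm i\nu_l\tilde w(x+\sqrt\theta Z',Z)}\circ\tilde h_l(x-\sqrt\theta Z',Z).
$$
This node has rank at most $d$ and the required size. Since $Z_0+Z'$ and $Z_0-Z'$ are independent, (7) gives
$$
P_\theta g=\sum_le^{\mathrm i\nu_l\bar w}\circ\phi_{\nu_l}\circ P_{2\theta}\tilde h_l.
$$
For every $l$,
$$
|e^{\mathrm i\nu_l\bar w}-e^{\mathrm iw}|\le\Delta:=\min\{2,\ 2|\bar w-w|+|w|/V\}.
$$
As $\|w\|_{L^2}\le m$, we have $\|\Delta\|_{L^2}\le3me^{-m^3}$, and so $\|\Delta\|_{L^m}\le Ce^{-2m^2}$. Therefore
$$
\|P_\theta g-e^{\mathrm iw}\|_{L^m}\le Ce^{-2m^2}+(K+1)e^{-V}\le e^{-m}.\qquad\square
$$

**Proof of Proposition 1.** Split a linear node of size at most $\log m$ as $w=w_0+w_1+w_2$. Here $w_0=Bx+\sum_iB_iZ_i$, while $w_1$ and $w_2$ collect the centered and uncentered terms, respectively.

We have $e^{\mathrm iw_0}=P_\theta(c\circ e^{\mathrm iw_0})$ with $c_j=\exp(\theta\|B_{j\cdot}\|_2^2/2)$, so this factor costs at most $m^3$. Let $U_0(m)=m^3$. For $d\ge1$, let $U_d(m)\ge m^3$ be the bound in Lemma 4.

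Define $T_{d,r}$ like $T_d$, with the depth restricted to at most $r$, and put $T_{d,-1}=1$. Lemma 3(b), (c) and (e) give
$$
T_{d,r}(m)\le m^C\max\{U_d(m^C),\ T_{d,r-1}(m^C)\}.
$$
We start with $r\le\log m$ and iterate $r+1$ times. This yields
$$
T_d(m)\le m_1U_d(m_1),\qquad m_1=\exp(m^C).
$$
Thus $T_0\le\exp_C$, and $T_{d-1}\le\exp_h$ implies $T_d\le\exp_{2h+C}$. By induction, $T_d\le\exp_{C2^d}$. Lemma 3(a) extends the bound from exponentials to $f$. □

### 6.2. Proof of Theorem 1

**Proof of Lemma 1.** Consider the stage with penalty $\lambda$, and put $\Phi(b)=\frac12\|\mu-Ab\|_2^2+\lambda\|b\|_1$. By Lemma 2.3 of [21], a PGA step $b\mapsto b^+$ does not increase $\Phi$, and
$$
\Phi(b^+)-\Phi(b^*)\le\tfrac12\Gamma^2\big(\|b-b^*\|_2^2-\|b^+-b^*\|_2^2\big).
$$
Suppose the stage starts within $2G\lambda$ of $b^*$ in $|\cdot|_n$. Summing over its $k_0$ steps shows that its output satisfies $\Phi(b)\le\Phi(b^*)+n\lambda^2$. Put $r=|\mu-Ab|_n$. Since $|\mu-Ab^*|_n\le\lambda$, Condition 2 gives
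$$
|b-b^*|_n\le\Gamma\Big\{\frac{3\lambda}2-\frac{r^2}{2\lambda}+\Gamma(r+\lambda)\Big\}\le G\lambda.
$$
This is the starting assumption for the next stage. □

**Proof of Lemma 2.** Pad vectors and matrices with zeros to dimension $N$, and pad the observation with simulated noise. In terms of $v=b-b^0$, a PGA step is
$$
v\mapsto w-\psi(b^0+w),\qquad w=(I-\Gamma^{-2}A^TA)v+\Gamma^{-2}A^Tx,
$$
where $\psi$ is the projection onto $[-\lambda/\Gamma^2,\lambda/\Gamma^2]$.

Let $\psi$ now be any function bounded by one with Lipschitz constant at most $1/\delta$, and let $R\ge2/\delta$. For any shift $t_0$, extend $\psi(t_0+\cdot)$ from $[-R,R]$ to a $4R$-periodic function by reflection. Its Fejér mean of order $\lceil R^C\rceil$ is bounded by one and has error at most $1/R$ on $[-R,R]$. The frequencies do not depend on $t_0$. Hence, for a linear node $w$ and a deterministic vector $a$, there is a real bounded node $g$ of the same rank with
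$$
|g_j|\le1,\qquad\langle g\rangle\le R^C(1+\langle w\rangle),\qquad \|g-\psi(a+w)\|_{L^2}\le(1+2\|w\|_{L^2})/R.
$$

Make this replacement in each of the $d=k_0J$ steps, and then in the function $\min\{1,|\cdot|/\delta\}$ defining $F$. The iterates $v$ have $L^2$ norm at most $2d$, and each exact step is nonexpansive. The total error is therefore at most $Cd^2/(R\delta)$. With $R=\alpha^{-C}$, we obtain a bounded node $f$, of rank at most $d$ and size at most $Cd\log R$, such that
$$
\Big|n^{-1}\sum_jf_j(x)-F(x)\Big|\le\frac1{32\Gamma}\qquad\text{whenever }|x|_n\le1.
$$

Apply Proposition 1 with noise variance $2\theta$ and $m=R^{Cd}$. Let $\widehat F=n^{-1}\sum_j\operatorname{Re}g_j$. Its bias is at most $1/(16\Gamma)$. Its Lipschitz constant in the Gaussian variables is at most $Cn^{-1/2}\exp_{C2^d+1}(m)$. Since $2^d\le\alpha^{-C}$, Gaussian concentration completes the proof. □

**Lemma 5.** *Assume Condition 1. There is $c_0=c_0(\Gamma)>0$ with the following property. If $\mu\sim N(\mu_0,\tau^2I_n)$, then with probability at least $1-e^{-n}$, every solution of $[A,I_n]u=\mu$ satisfies $\operatorname{tail}(u)\ge c_0\tau$.*

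**Proof.** We may assume $\tau>0$. For each set of $s_1$ columns of $[A,I_n]$, choose a subspace orthogonal to them of dimension $k=n-s_1\ge n/(2\Gamma)$. If the conclusion fails, the projection of $\mu$ onto one of these subspaces has norm at most $(\Gamma+1)c_0\tau\sqrt n$. Bounding the Gaussian density by its maximum, each such event has probability at most $(Cc_0)^k$. There are at most $2^{(\Gamma+1)n}$ sets, so a small $c_0$ suffices. □

**Proof of Theorem 1.** For any $e\in\mathbb R^n$, put $v=\mathcal D(Ab^*+e)-b^*$. Optimality gives
$$
n^{-1}(\|b^*+v\|_1-\|b^*\|_1)\le2\Gamma(2|e|_n-|Av|_n).
$$
By Condition 2,
$$
|\mathcal D(Ab^*+e)-b^*|_n\le4\Gamma^2|e|_n.\tag{8}
$$
Together with Lemma 5, this gives $c_0\sigma\le\bar\sigma\le C\sigma$ with probability at least $1-Ce^{-cn}$.

Take $C_1=20\Gamma^3/c_0$. On this event, the scale in Step 1 belongs to a deterministic set of at most $C$ powers of two. By a union bound, we may treat the scale as fixed and assume that $c\le\sigma\le1/(20\Gamma^3)$.

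Fix a grid value $\theta\le\sigma^2$, use (2), and put $\tau^2=\sigma^2-\theta$ and $x=\mu-Ab^0$. By (8), with probability at least $1-Ce^{-cn}$,
$$
|b^0-b^*|_n\le9\Gamma^2\sigma\le1,\qquad|\mu-Ab^*|_n\le2\tau,\qquad|x|_n\le1.
$$
Given $(\mu,y_+)$, the vector $y_--Ab^0$ has law $N(x,2\theta I_n)$. Hence Lemma 2 applies. We work on its event and on that of Lemma 5, for all grid values $\theta\le\sigma^2$.

First suppose that $\theta\le\sigma^2-\alpha$. Since $[A,I_n]u(x)=\mu$, we have $\operatorname{tail}(u(x))\ge c_0\sqrt\alpha$. Choose $c_1<c_0/\sqrt{\Gamma+1}$. Then more than $s_1$ coordinates of $u(x)$ exceed $\delta$ in absolute value. Thus $F(x)>1-\frac1{2\Gamma}$, and Step 4 rejects $\theta$.

Next let $\theta$ be the largest grid value not exceeding $\sigma^2$. Then $2\tau\le2^{-J}$, and Lemma 1 gives $|u(x)-(b^*,0)|_n\le C2^{-J}$. For small $c_2$,
$$
F(x)\le\frac{\|b^*\|_0}n+\frac{C2^{-J}}\delta\le1-\frac7{8\Gamma},
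$$
and Step 4 accepts $\theta$. It follows that $\sigma^2-\alpha<\widehat\sigma^2\le\sigma^2$.

Finally, take $\alpha=(\log^*n)^{-c}$ with $c$ so small that $h\le\log^*n-2$ in Lemma 2 for large $n$. Then $\exp_h(1)\le\log n$. The total failure probability is at most $C\alpha^{-1}(e^{-cn}+e^{-n/\log n})\le1/n$. □

### 6.3. Proofs of Theorem 2 and Corollary 1

We construct a sparse random perturbation that hides a small dense shift of the response. Its basic step is a kernel that rarely moves a small input, although the low frequencies of its output law do not depend on the input. All functions $f,g$ below are smooth and bounded, with bounded derivatives of every order.

**Lemma 6.** *There are absolute constants $c_3,C_0>0$ with the following property. For $\rho\in(0,1)$, $T\ge1/\rho$ and $a=c_3\rho/T$, there is a Markov kernel $\kappa$ on $\mathbb R$ such that*
$$
\kappa(x,\mathbb R\setminus\{x\})\le\rho+x^2/a^2,\qquad\int z^2\kappa(x,dz)\le C_0\rho/T^2.\tag{9}
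$$
*Moreover, for all integers $k\ge6$ and $r\ge1$, there is a function $\omega_{k,r}$ with $|\omega_{k,r}|\le r^r(C_0/\sqrt T)^{kr}$ such that, for every $g$,*
$$
\frac{d^r}{dx^r}\int g(z)\kappa(x,dz)=\int g^{(kr)}(z)\,\omega_{k,r}(x,z)\,\kappa(x,dz).\tag{10}
$$

**Proof.** Constants in this proof are absolute. Let $\varphi$ be an even real Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $q(z)=\frac32(1+|z|)^{-4}$ and $\chi(x)=e^{-x^2/a^2}$. Write $\varphi_T=T\varphi(T\cdot)$ and $q_T=Tq(T\cdot)$. Define
$$
\kappa(x,dz)=(1-\rho)\big[\chi(x)\delta_x+(1-\chi(x))\delta_0\big](dz)+\big[\rho q_T(z)-(1-\rho)\chi(x)\{\varphi_T(z-x)-\varphi_T(z)\}\big]dz.
$$
The total mass is one. Since $Ta=c_3\rho\le1$,
$$
\chi(x)|\varphi_T(z-x)-\varphi_T(z)|\le C\chi(x)T|x|(1+T|x|)^4q_T(z)\le Cc_3\rho\,q_T(z).
$$
For small $c_3$, the continuous part of $\kappa$ thus has density between $\rho q_T/2$ and $3\rho q_T/2$. This proves positivity and (9).

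Put $\mathcal Hg=g-\varphi_T*g$. Then
$$
\int g\,d\kappa(x,\cdot)=(1-\rho)g(0)+\rho\int gq_T+(1-\rho)\chi(x)\{\mathcal Hg(x)-\mathcal Hg(0)\}.\tag{11}
$$
Let $\ell(z)=\mathbf 1\{z\ge0\}-\int_{-\infty}^z\varphi_{T/2}$. We have $|\ell|\le(C/T)q_T$ and $\ell*g'=g-\varphi_{T/2}*g$. Since $\varphi_T*\varphi_{T/2}=\varphi_{T/2}$, it follows that $\mathcal Hg=\ell*\mathcal Hg'$. Iterating, and using $q*q\le Cq$, we obtain
$$
\mathcal Hg=\nu_j*g^{(j)},\qquad|\nu_j|\le(C/T)^jq_T\qquad(j\ge1).
$$

Differentiate (11) $r$ times and substitute $\mathcal Hg^{(i)}=\nu_{kr-i}*g^{(kr)}$ for $0\le i\le r$. We have $q_T(x-z)\le(1+|x|/a)^4q_T(z)$. Cauchy's estimate on a circle of radius $a$ gives $(1+|x|/a)^4|\chi^{(i)}(x)|\le C\,i!\,a^{-i}$. The derivative is therefore the integral of $g^{(kr)}$ against a signed density bounded by
$$
C(C/T)^{kr}(r/a+T)^rq_T(z).
$$
Let $\omega_{k,r}$ be this density divided by the density of the continuous part of $\kappa$, and set it to zero at the atoms. Then $|\omega_{k,r}|\le[CrT\rho^{-2}(C/T)^k]^r$. The stated bound follows from $T\rho^{-2}\le T^3\le T^{k/2}$. □

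For a function $f$ on $\mathbb R^p$ and positive integers $\mathbf r=(r_1,\dots,r_m)$, write $|\mathbf r|=\sum_\nu r_\nu$, $\mathbf r!=\prod_\nu r_\nu!$ and
$$
[f]_{\mathbf r}^2=\sup_x\frac1{m!}\sum_{j_1,\dots,j_m\text{ distinct}}\big|\partial_{j_1}^{r_1}\cdots\partial_{j_m}^{r_m}f(x)\big|^2.
$$
Let $\mathcal G(\eta,K)$ be the class of functions with $[f]_{\mathbf r}\le\eta^{|\mathbf r|}\sqrt{\mathbf r!}$ whenever $|\mathbf r|\le K$ and all $r_\nu\ge12$. One can think of $1/\eta$ as an effective noise level.

We shall use the following count. Let $S$ be a symmetric tensor of order $|\mathbf r|$, and let $S_{j,\mathbf r}$ be its entry with each $j_\nu$ repeated $r_\nu$ times. This entry occurs $|\mathbf r|!/\mathbf r!$ times in $S$, and each multiset of indices arises from at most $m!$ tuples $j$. Hence
$$
\frac1{m!}\sum_{j\text{ distinct}}S_{j,\mathbf r}^2\le\frac{\mathbf r!}{|\mathbf r|!}\|S\|_{\rm HS}^2.\tag{12}
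$$

**Lemma 7.** *Let $H$ be as in Condition 3. Suppose that $k\ge12$, $g\in\mathcal G(\eta,kK)$, $\eta\sqrt k\le4\Gamma$, and $T\ge\max\{1/\rho,(4eC_0\Gamma^2)^2\}$. Put $f(x)=\int g(z)\prod_j\kappa(x_j,dz_j)$. Then*
$$
\sup_x\|\nabla f(x)\|_2\le e^{-k},\qquad f(H\,\cdot)\in\mathcal G\big(e^{-k}+p^{-1/24}(6K)^6,\ K\big).
$$

**Proof.** Let $|\mathbf r|\le K$. Define $\mathbf r'$ by $r_\nu'=k$ if $r_\nu=1$, and $r_\nu'=6r_\nu$ otherwise. Apply (10) in each differentiated coordinate. The resulting expectations are all taken under the same measure $\prod_j\kappa(x_j,\cdot)$. By Jensen's inequality,
$$
[f]_{\mathbf r}\le[g]_{\mathbf r'}\prod_\nu r_\nu^{r_\nu}(C_0/\sqrt T)^{r_\nu'}.
$$
Now insert the bound on $[g]_{\mathbf r'}$. An entry $r_\nu=1$ contributes at most $(C_0\eta\sqrt{k/T})^k\le(e\Gamma)^{-k}$. Any other entry contributes at most $r_\nu^{r_\nu}(6r_\nu)^{3r_\nu}$. Thus, with $\eta'=e^{-k}/\Gamma$ and $\Lambda=(6K)^4$,
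$$
[f]_{\mathbf r}\le\prod_{\nu:r_\nu=1}\eta'\prod_{\nu:r_\nu\ge2}\Lambda^{r_\nu}.\tag{13}
$$
Taking $\mathbf r=(1)$ proves the gradient bound.

Next let all $r_\nu\ge12$, and put $M=|\mathbf r|\le K$. Regard the $M$ derivatives as slots, with slot $e$ belonging to group $\nu(e)$. The chain rule gives
$$
\partial_{j_1}^{r_1}\cdots\partial_{j_m}^{r_m}\{f(Hz)\}=\sum_{i_1,\dots,i_M}(\partial_{i_1}\cdots\partial_{i_M}f)(Hz)\prod_eH_{i_ej_{\nu(e)}}.
$$
Split this sum according to the partition $\pi$ of the slots into sets on which $i_e$ is constant, with distinct values on distinct blocks. Call the corresponding part $R_\pi(j)$. Suppose that $E$ slots lie in blocks of size at least two, and that there are $v\le E/2$ such blocks.

The derivatives in $R_\pi$ form a tensor with one index per block, set to zero when two indices coincide. By (13), its squared Hilbert–Schmidt norm is at most $(M-E+v)!\,\eta'^{2(M-E)}\Lambda^{2E}$. Apply $H^T$ to its $M-E$ singleton indices. The resulting tensor $S$ is symmetric in these indices, and
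$$
\|S\|_{\rm HS}^2\le(M-E+v)!\,e^{-2k(M-E)}\Lambda^{2E}.
$$

We bound $\sum_jR_\pi(j)^2$ in three steps. First, Cauchy–Schwarz over the other $v$ indices, together with $|H_{ij}|\le p^{-1/3}$, costs a factor $p^{v-2E/3}$. Second, at most $E/12$ groups contain no singleton slot, and summing over their indices $j_\nu$ costs at most $p^{E/12}$. Third, we sum over the remaining $j_\nu$ by applying (12) to the singleton indices of $S$. The multiplicities there are at most $r_\nu$, and there are at most $m$ groups. Altogether,
$$
\frac1{m!}\sum_{j\text{ distinct}}R_\pi(j)^2\le p^{-E/12}\frac{\mathbf r!}{(M-E)!}\|S\|_{\rm HS}^2\le\mathbf r!\,e^{-2k(M-E)}\big(p^{-1/24}\Lambda M^{1/4}\big)^{2E}.
$$
There are at most $\binom MEM^E$ partitions with a given $E$. The triangle inequality and the binomial theorem now give
$$
[f(H\,\cdot)]_{\mathbf r}\le\sqrt{\mathbf r!}\,\big(e^{-k}+p^{-1/24}\Lambda M^{5/4}\big)^M.\qquad\square
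$$

**Proof of Theorem 2.** Put $L=\log^*n$, $\rho=1/(200\Gamma^2L)$ and $T_l=(C_*/\rho)^l$, where $C_*=C_*(\Gamma)$ is large. Let $\kappa_l$ and $a_l=c_3\rho/T_l$ be given by Lemma 6.

*The perturbation.* Start from an input $u_L=u\in\mathbb R^p$. For $l=L,\dots,1$, draw $z_l$ from $\prod_j\kappa_l(u_{l,j},\cdot)$ and set $u_{l-1}=Hz_l$. Let $b(u)=\sum_{l=1}^L(z_l-u_l)$, and take an independent $\zeta\sim N(0,I_n)$. Since $AH=A$,
$$
Y(u):=Az_1+\zeta=Au+Ab(u)+\zeta.
$$

*The input is hidden.* Fix a measurable $\Psi:\mathbb R^n\to[0,1]$, and put $g_1(z)=E\Psi(Az+\zeta)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^Mg_1\|_{\rm HS}\le\Gamma^M\sqrt{M!}$. By (12), $g_1\in\mathcal G(\Gamma,K)$ for every $K$. Define
$$
f_l(x)=\int g_l(z)\prod_j\kappa_l(x_j,dz_j),\qquad g_{l+1}=f_l(H\,\cdot).
$$
Then $f_L(u)=E\Psi(Y(u))$.

Let $\bar k=\lceil2\log p\rceil$, $k_1=12$, $k_{l+1}=\min\{2^{k_l},\bar k\}$ and $K_l=\bar k^{L-l+1}$. Induction gives $k_l\ge\min\{2\exp_l(1),\bar k\}$, so $k_L=\bar k$. Also $K_1=p^{o(1)}$. Put
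$$
\eta_1=\Gamma,\qquad\eta_{l+1}=e^{-k_l}+p^{-1/24}(6K_1)^6.
$$
Then $\eta_1\sqrt{k_1}\le4\Gamma$, and for large $n$,
$$
\eta_{l+1}\sqrt{k_{l+1}}\le e^{-k_l}2^{k_l/2}+p^{-1/24}(6K_1)^6\sqrt{\bar k}\le2.
$$
Since $k_lK_{l+1}\le K_l$, Lemma 7 applies in every round and gives $g_l\in\mathcal G(\eta_l,K_l)$. In the last round it gives $\|\nabla f_L\|_2\le p^{-2}$. As $\Psi$ was arbitrary,
$$
d_{\rm TV}\big(Y(u),Y(0)\big)\le p^{-2}\|u\|_2.\tag{14}
$$

*The perturbation is sparse.* Suppose the input is random with $E\|u_L\|_2^2\le\rho pa_L^2$. By (9), for large $C_*$ and $l\ge2$,
$$
E\|u_{l-1}\|_2^2\le\Gamma^2C_0\rho p/T_l^2\le\rho pa_{l-1}^2.
$$
Using (9) again,
$$
E\|b(u)\|_0\le2\rho pL\le\frac s{100},\qquad E\|b(u)\|_2\le C\sqrt p\sum_lT_l^{-1}\le\frac{\sqrt n}{100}.
$$
Thus $b(u)/\sqrt n$ lies in the parameter set of the theorem with probability at least $0.98$.

*Two hypotheses.* For small $c$ and $L\ge3$, we have $t=(c/L)^{3L}\le\rho a_L^2/\Gamma^2$. Let $\xi\sim N(0,tI_n)$ be independent of $\zeta$ and $b(0)$, and put $u=-A^T(AA^T)^{-1}\xi$. Then $E\|u\|_2^2\le\Gamma^2tn\le\rho pa_L^2$. So the preceding paragraph applies to both inputs $u$ and $0$. Moreover,
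$$
\xi+Y(0)=Ab(0)+(\zeta+\xi),\qquad\xi+Y(u)=Ab(u)+\zeta.
$$
In each expression the coefficients are independent of the error. The first is a mixture of models with variance $1+t$, and the second is a mixture of models with variance one. Conditioning on $\xi$ and using (14) bounds their total variation distance by $1/p$.

An estimate with relative error less than $t/4$ identifies which variance is true. The two worst-case error probabilities therefore sum to at least $1-1/p-0.04$, and one of them is at least $2/5$. □

**Proof of Corollary 1.** The extreme nonzero singular values of $A$ converge in probability to $\sqrt\gamma\pm1$. For small $\varrho_0$, we have $\delta_{2s}\le1/2$ with probability tending to one ([20], Theorem 9.2). This gives Conditions 1 and 2 for all $s$-sparse vectors, and the first part of Condition 3.

Let $P$ be the projection onto $\ker X$. For each fixed unit vector $v$, the variable $v^TPv$ has the $\mathrm{Beta}((p-n)/2,n/2)$ law. It is therefore within $C\sqrt{\log(p)/p}$ of $1-n/p$ with probability at least $1-p^{-3}$. Apply this to all $e_i$ and $(e_i+e_j)/\sqrt2$. With probability tending to one, $P_{jj}\ge c$ and $|P_{ij}|\le C\sqrt{\log(p)/p}$ for all $i\ne j$. The matrix (4) then satisfies Condition 3, and Theorems 1 and 2 give (1). □
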